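# SHARP BOUNDS FOR THE POINTWISE RELATIVE ERROR OF A MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

ABSTRACT Under the strong Doeblin condition $P(x,\cdot)\ge a\pi(\cdot)$, Holden bounded the relative error $R^n=p^n/\pi-1$ by $(1-a)^n\sup|R^0|$. It is determined what remains when this supremum is replaced by the $L^1(\pi)$ norm. Let $W$ be the least constant in the inequality $\pi\{\sup_n|R^n|>\lambda\}\le W\|R^0\|_1/\lambda$. Over all chains satisfying the condition, the largest value of $W$ is exactly $\max_{k\ge0}(k+1)(1-a)^k$. Over those that also satisfy detailed balance, it is asymptotic to $c\log(1/a)$ as $a\to0$, where $c=0.318\ldots$ is the reciprocal of the number pi. The lower bound comes from a finite chain in which a moving source feeds a Cauchy random walk. It is also shown that an $L^2$ spectral gap alone, without detailed balance, makes $R^n$ vanish almost everywhere for every initial density.

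MATHEMATICS SUBJECT CLASSIFICATION 60J05, 47A35, 65C05

KEY WORDS Markov chain, strong Doeblin condition, pointwise relative error, maximal inequality.

## 1. INTRODUCTION

A Markov chain may be close to its limit in total variation while its density is wrong by a large factor at individual states. Holden (2000) controls this factor under the strong Doeblin condition
$$P^s(x,\cdot)\ge a_s\pi(\cdot)\qquad\text{for all }x. \tag{1}$$
His Theorem 1 gives $|R^{n+s}(y)|\le(1-a_s)\sup|R^n|$ for the relative error $R^n=p^n/\pi-1$. This is informative only when the initial relative error is bounded, and his treatment of pointwise convergence under local conditions makes the same assumption.

This paper finds the price of dropping that assumption. Let $W=W(P)$ be the least constant such that
$$\pi\Big\{y:\ \sup_{n\ge0}|R^n(y)|>\lambda\Big\}\le \frac{W}{\lambda}\,\|R^0\|_1 \tag{2}$$
for all initial densities and all $\lambda>0$. Holden's bound then holds outside a small set, with the $L^1$ norm in place of the supremum and an extra factor proportional to $W$; see the Corollary in Section 5.

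Adding the $L^1$ errors of all steps gives $W\le s/a_s$. For $s=1$ the exact worst case is found in Theorem 1, and it is asymptotic to $1/(ea_1)$. Detailed balance changes the answer completely. Since $\pi$ denotes the invariant law, write $\varpi=3.14159\ldots$. Theorem 2 and the Corollary show that the worst case among reversible chains satisfying (1) is
$$\Big(\frac1\varpi+o(1)\Big)\log\frac1{1-\rho}\qquad\text{as }\rho=(1-a_s)^{1/s}\to1 .$$
The upper bound holds for every reversible chain with $L^2$ convergence rate at most $\rho$, whether or not (1) holds.

For reversible chains, Stein (1961) and Rota (1962) give almost everywhere convergence along even steps when $R^0$ is in $L^q$, $q>1$, or in $L\log L$. Ornstein (1968) showed that $L^1$ is not enough, so $W$ may be infinite. Cohen and Lin (2026, Proposition 3.1) obtain almost everywhere convergence for functions in $L^q$ when the powers of the operator converge in the operator norm of $L^q$. A spectral gap provides this for $1<q<\infty$, but not for $q=1$. Theorem 1 covers that endpoint. Spector and Stockdale (2026) prove a weak type bound, logarithmic in the dimension, for the particular case of the Euclidean heat semigroup. We know of no earlier bound on $W$ by the spectral gap alone, and of no earlier determination of its worst case.

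Three ideas are borrowed. The reverse martingale in Section 2 is the one behind Rota's theorem. Estimating a hitting probability by a second moment is classical; see Benjamini, Pemantle and Peres (1995), where the method is accurate up to a factor 2. The Lemma in Section 4 is what removes such a factor here. Finally, releasing mass at prescribed times from sets of tiny measure is Ornstein's idea, which is explained and adapted in Tao (2015).

## 2. THE CHAIN AND ITS RELATIVE ERROR

Let $\Omega$ be a standard Borel space and $P(x,dy)$ a transition kernel with invariant probability measure $\pi$. No transition density is required. Norms and inner products refer to $\pi$. Write $\Pi f=\int f\,d\pi$, and let $P^*$ be the adjoint of $P$. Detailed balance means $P^*=P$. The letters $C$ and $c$ denote positive absolute constants.

The initial law has a density with respect to $\pi$, and the density after $n$ steps is $1+R^n$. The Proposition in Holden (2000) says that $R^n=P^{*n}R^0$. If (1) holds with $a_s<1$, then
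$$P^s=a_s\Pi+(1-a_s)U, \tag{3}$$
where $U$ is a transition kernel preserving $\pi$. Hence $\|R^{n+s}\|_1\le(1-a_s)\|R^n\|_1$ and $\|P^s-\Pi\|_2\le1-a_s$.

PROPOSITION Let $X_0,X_1,\ldots$ be the stationary chain, $f\in L^1$, $f_n=P^{*n}f$ and $\lambda_0,\ldots,\lambda_N>0$. Let $\ell$ be the last $n\le N$ with $|f_n(X_n)|>\lambda_n$, if there is one. Then
$$\sum_{k=0}^N\lambda_k\,\mathbb P(\ell=k)\le\|f\|_1 .$$

PROOF The Markov property gives $f_k(X_k)=\mathbb E[f(X_0)\mid X_k,X_{k+1},\ldots]$, and the event $\{\ell=k\}$ is determined by $X_k,X_{k+1},\ldots$. Thus $\lambda_k\mathbb P(\ell=k)\le\mathbb E[|f(X_0)|;\ell=k]$. Sum over $k$. □

The following notation is used in both theorems. Fix $f$, $\lambda$ and $N$. For $0\le n\le N$, let $E_n$ be the set of states $y$ for which $n$ is the first index with $|f_n(y)|>\lambda$. Put $E_n=\emptyset$ for other $n$. These sets are disjoint. To prove (2), it suffices to bound the measure of $E=\bigcup_nE_n$ uniformly in $N$.

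The number of visits $Z=\sum_n1_{E_n}(X_n)$ satisfies
$$\mathbb EZ=\pi(E),\qquad \mathbb P(Z>0)\le\|f\|_1/\lambda, \tag{4}$$
by stationarity and the Proposition. Since $(\mathbb EZ)^2\le\mathbb P(Z>0)\,\mathbb EZ^2$ and $\pi(E)\le1$,
$$\operatorname{Var}Z\le v\,\pi(E)\quad\text{implies}\quad\pi(E)\le(1+v)\|f\|_1/\lambda. \tag{5}$$

## 3. WITHOUT ASSUMING DETAILED BALANCE

THEOREM 1. If $P(x,\cdot)\ge a\pi(\cdot)$ for all $x$, where $0<a<1$, then
$$W\le\max_{k\ge0}\,(k+1)(1-a)^k. \tag{6}$$
For every $a$, equality holds for some finite chain satisfying this condition.

Assume instead only that $\rho_m=\|P^m-\Pi\|_2<1$ for some $m\ge1$. Then
$$W\le2+2\sum_{m\ge1}\rho_m<\infty, \tag{7}$$
and $R^n\to0$ almost everywhere for every initial density.

The second part applies to chains whose transition laws are all singular with respect to $\pi$, as in Example 3.

PROOF By (3), $R^n=(1-a)^nU^{*n}R^0$. Apply the Proposition to the kernel $U$, with $f=R^0$ and $\lambda_n=\lambda(1-a)^{-n}$. On $\{\ell=k\}$, at most $k+1$ indices $n\le N$ satisfy $|R^n(X_n)|>\lambda$. Therefore
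$$\sum_{n\le N}\pi\{|R^n|>\lambda\}\le\sum_k(k+1)\mathbb P(\ell=k)\le\max_k\,(k+1)(1-a)^k\,\frac{\|R^0\|_1}{\lambda}.$$
This proves (6). Equality is shown in Example 1.

In the second part, $\rho_m$ is submultiplicative and at most 1, so it is summable. With $\rho_0=1$,
$$\operatorname{Var}Z\le\sum_{n,n'}\rho_{|n-n'|}\sqrt{\pi(E_n)\pi(E_{n'})}\le\Big(1+2\sum_{m\ge1}\rho_m\Big)\pi(E).$$
Now (5) gives (7). Since $L^2$ is dense in $L^1$, we have $\|R^m\|_1\to0$. Restarting the chain at step $m$ gives
$$\pi\Big\{\sup_{n\ge m}|R^n|>\lambda\Big\}\le W\|R^m\|_1/\lambda\to0$$
for every $\lambda>0$, which is almost everywhere convergence. □

## 4. ASSUMING DETAILED BALANCE

THEOREM 2. Assume detailed balance and $\|P-\Pi\|_2\le\rho<1$. Put $\tau=1/(1-\rho)$. Then
$$W\le2+\log\frac{1+\rho}{1-\rho}. \tag{8}$$
If $\tau$ exceeds an absolute constant, then
$$W\le\Big(1+\frac{C}{\sqrt{\log\log\tau}}\Big)\frac{\log\tau}{\varpi}. \tag{9}$$
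Conversely, as $\rho\to1$ there are finite reversible chains with $P(x,\cdot)\ge(1-\rho)\pi(\cdot)$ for all $x$ and $W\ge(1-o(1))\varpi^{-1}\log\tau$.

The bound (8) is a second moment estimate. For the sharp constant, we show that the expected number of future visits to the sets $E_n$ is small from nearly every point of $E$. An estimate of its average over $E$ would not suffice.

Both arguments use the Poisson kernel
$$K_t(\theta)=\sum_{m\in\mathbb Z}t^{|m|}e^{im\theta}=\frac{1-t^2}{1-2t\cos\theta+t^2},\qquad -1<t<1 .$$
The Cauchy–Schwarz inequality gives $(1-t^2)|\sin\theta|+2t\cos\theta\le1+t^2$. Hence
$$0\le K_t(\theta)\le1/|\sin\theta|. \tag{10}$$
All integrals over $\theta$ below are over $[-\varpi,\varpi]$, unless other limits are shown.

Let $T$ be a reversible kernel with spectrum in $[0,1]$. Give $\mathbb Z\times\Omega$ the product $\nu$ of counting measure and $\pi$. A function on this space is written as a sequence $u=(u_n)$, and we put
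$$[u]=\int u\,d\nu,\qquad\hat u(\theta)=\sum_ne^{in\theta}u_n .$$
For a summable weight $\psi(m)\ge0$ with generating function $\Psi(z)=\sum_{m\ge0}\psi(m)z^m$, define
$$B_\psi(u,v)=\sum_{m\ge0}\psi(m)\sum_n\langle u_n,T^mv_{n+m}\rangle=\frac1{2\varpi}\int\big\langle\Psi(e^{i\theta}T)\hat u(\theta),\hat v(\theta)\big\rangle\,d\theta. \tag{11}$$
All sequences used below satisfy $\sum_n\|u_n\|_2<\infty$, so the second equality follows by termwise integration.

LEMMA Let $0\le u\le g$, where $\sum_ng_n\le1$ and only finitely many $g_n$ are nonzero. Let $L\ge2$ and $J\ge1$ be integers, and $\psi(m)=(1-L^{-J})^m$. Then
$$B_\psi(u,g)\le\frac{J\log L}{2\varpi}\,[u]+C\big(J+L\sqrt J\big)[g].$$

A direct $L^2$ estimate would give $\sqrt{[u][g]}$ in the leading term. The improvement to $[u]$ comes from smoothing $u$ and $g$ on successive time scales. Their ratio is then a bounded reverse martingale, so it changes little on most scales.

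PROOF We may assume $[g]>0$. Put $\beta_j=1-L^{-j}$ and $\psi_j(m)=\beta_{j+1}^m-\beta_j^m\ge0$, with $0^0=1$. Then
$$\psi=1_{\{0\}}+\sum_{j=0}^{J-1}\psi_j .$$
The first term contributes at most $[g]$. Write $B_j$ and $\Psi_j$ for the form and the generating function of $\psi_j$, and write $b=L^j$.

*An estimate on one scale.* We have
$$\Psi_j(z)=\frac1{1-\beta_{j+1}z}-\frac1{1-\beta_jz}=\frac{(\beta_{j+1}-\beta_j)z}{(1-\beta_{j+1}z)(1-\beta_jz)} .$$
For $0\le t\le1$ and $|\theta|\le\varpi$ we have $|1-te^{i\theta}|\ge c(1-t+|\theta|)$. It follows that
$$|\Psi_j(te^{i\theta})|\le\frac{C}{\big(1-t+|\theta|+(Lb)^{-1}\big)(1+b|\theta|)}. \tag{12}$$
Also, by (10),
$$\operatorname{Re}\Psi_j(te^{i\theta})=\tfrac12\big(K_{\beta_{j+1}t}(\theta)-K_{\beta_jt}(\theta)\big)\le\frac1{2|\sin\theta|}.$$
Use this last bound for $(Lb)^{-1}\le|\theta|\le b^{-1}$, where $1/|\sin\theta|\le1/|\theta|+1$. For the other values of $\theta$, the bound (12) is uniform in $t$ after dropping $1-t$, and its integral is at most $C$. If $w\ge0$, then $|\hat w(\theta)|\le\sum_nw_n$. Thus (11) and the spectral theorem give
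$$B_j(w,w)\le\Big(\frac{\log L}{2\varpi}+C\Big)\Big\|\sum_nw_n\Big\|_2^2. \tag{13}$$

*Smoothing.* Define two transition kernels on $\mathbb Z\times\Omega$, both preserving $\nu$.

- $S_j$ adds $k\ge0$ to the time coordinate with probability $(1-\beta_j)\beta_j^k$, and leaves the state unchanged.
- $G_j$ chooses $m$ with probability $\psi_j(m)/\Psi_j(1)$, adds $m$ to the time coordinate, and moves the state by $T^m$. Here $\Psi_j(1)=Lb-b$.

Let $Y_0$ have law $g\,d\nu/[g]$. Obtain $Y_j'$ from $Y_j$ by one step of $\frac12(I+G_j)$, and obtain $Y_{j+1}$ from $Y'_j$ by one step of $S_{j+1}$. Let $g^j$ and $u^j$ be the densities of the images of $g\,d\nu$ and $u\,d\nu$ under the steps leading to $Y_j$. Then
$$0\le u^j\le g^j,\qquad[u^j]=[u],\qquad\sum_ng^j_n\le1,\qquad g^j\le1/b. \tag{14}$$
The third property holds because each step replaces $\sum_ng_n$ by an average of its images under powers of $T$. The fourth follows from the third, applied just before the last step $S_j$, since this step gives probability at most $1/b$ to each shift. For $j=0$ it is immediate.

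Let $D$ be the total time displacement from $Y_0$ to $Y_j$, and let $M\le D$ be the total number of $T$-steps. Their joint law does not depend on the starting point. The mean displacement is at most $L^i$ under $S_i$, and at most $L^{2i+2}/(L^{i+1}-L^i)\le2L^{i+1}$ under $G_i$. Hence $\mathbb ED\le Cb$.

Smoothing multiplies both $\hat u(\theta)$ and $\hat g(\theta)$ by $\kappa(T,\theta)$, where $\kappa(t,\theta)=\mathbb E[t^Me^{i\theta D}]$. We have
$$0\le1-|\kappa(t,\theta)|^2\le\min\{1,\ Cb(1-t+|\theta|)\}.$$
Together with (12), this gives
$$\big(1-|\kappa(t,\theta)|^2\big)|\Psi_j(te^{i\theta})|\le C\min\{b,\ 1/(b\theta^2)\}.$$
The right side has integral at most $C$. Both $\|\hat u(\theta)\|_2^2$ and $\|\hat g(\theta)\|_2^2$ are at most $[g]$. Therefore, by (11),
$$B_j(u,g)\le B_j(u^j,g^j)+C[g]. \tag{15}$$

*The ratio.* Put $r_j=u^j/g^j\in[0,1]$, with $0/0=0$. Let $r_j'$ be the corresponding ratio after the step leading to $Y_j'$. Then
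$$r_j(Y_j)=\mathbb E[r_0(Y_0)\mid Y_j],\qquad r'_j(Y'_j)=\mathbb E[r_0(Y_0)\mid Y'_j].$$
By the Markov property, $r_0(Y_0),r_0'(Y_0'),r_1(Y_1),\ldots$ is a reverse martingale with values in $[0,1]$. Its increments are orthogonal, so the numbers $\Delta_j=\mathbb E|r_j(Y_j)-r_j'(Y_j')|$ satisfy
$$\sum_{j<J}\Delta_j\le\sqrt J. \tag{16}$$

Now
$$B_j(u^j,g^j)=\Psi_j(1)\iint r_j(y)\,g^j(y)g^j(y')\,G_j(y,dy')\,\nu(dy).$$
Insert the inequality
$$r_j(y)\le\sqrt{r_j(y)r_j(y')}+|r_j(y)-r_j(y')| .$$
The first term gives $B_j(w,w)$ with $w=\sqrt{r_j}\,g^j$. The Cauchy–Schwarz inequality and (14) give $(\sum_nw_n)^2\le\sum_nu_n^j$. By (13), this term is at most $(\log L/(2\varpi)+C)[u]$.

For the second term, (14) gives $\Psi_j(1)g^j(y)g^j(y')\le L\min\{g^j(y),g^j(y')\}$. Compare both $r_j(y)$ and $r_j(y')$ with $r'_j(y')$, and use that $G_j$ preserves $\nu$. The term is then at most
$$L\iint g^j(y)\,|r_j(y)-r'_j(y')|\,G_j(y,dy')\,\nu(dy)+L\int g^j\,|r_j-r'_j|\,d\nu=2L[g]\Delta_j .$$
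The equality holds because the step from $Y_j$ to $Y_j'$ is $\frac12(I+G_j)$. With (15), we obtain
$$B_j(u,g)\le\frac{\log L}{2\varpi}[u]+(C+2L\Delta_j)[g].$$
Sum over $j$ and use (16). □

PROOF OF THEOREM 2 Put $H_\theta=\sum_ne^{in\theta}(1_{E_n}-\pi(E_n))$. The sets $E_n$ are disjoint, so $\|H_\theta\|_2^2\le\pi(E)$. By detailed balance,
$$\operatorname{Var}Z=\frac1{2\varpi}\int\langle K_P(\theta)H_\theta,H_\theta\rangle\,d\theta ,$$
where $P$ is restricted to functions of mean zero. On its spectrum, $K_t(\theta)\le A:=(1+\rho)/(1-\rho)$. Using (10) and $\sin\theta\ge2\theta/\varpi$ on $[0,\varpi/2]$, we get
$$\operatorname{Var}Z\le\pi(E)\int_0^1\min\{A,1/v\}\,dv=(1+\log A)\pi(E).$$
Now (5) gives (8).

For (9), let $T=P^2$, and define $E_n$, $E$ and $X_n$ for the kernel $T$. Put $g_n=1_{E_n}$, so that $[g]=\pi(E)$. Choose
$$L=\lceil(\log\tau)^{1/4}\rceil,\qquad J=\lceil\log\tau/\log L\rceil,\qquad\beta=1-L^{-J}.$$
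Then $1-\beta\le1-\rho$. For $0\le u\le g$, the Lemma bounds the form with weight $\beta^m$.

To bound the form with the remaining weight $1-\beta^m$, split every $u_n$ and $g_n$ into its mean and a part of mean zero. The means contribute at most $[u][g]\le[g]$. On functions of mean zero, (11) applies with
$$\Psi(z)=\frac{(1-\beta)z}{(1-z)(1-\beta z)} .$$
For $0\le t\le\rho$ we have $|\Psi(te^{i\theta})|\le C(1-\beta)(1-\rho+|\theta|)^{-2}$, and this bound has integral at most $C$. The parts of mean zero therefore contribute at most $C[g]$.

Now $J\log L\le\log\tau+\log L$ and $J+L\sqrt J\le C\log\tau/\log\log\tau$. Adding the two weights gives
$$\sum_{m\ge0}\sum_n\langle u_n,T^mg_{n+m}\rangle\le\Lambda\big([u]+\varepsilon^2\pi(E)\big), \tag{17}$$
where
$$\Lambda=\frac{\log\tau}{2\varpi},\qquad\varepsilon=\frac{C}{\sqrt{\log\log\tau}} .$$
Take $\tau$ large enough that $\varepsilon\le1/2$.

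For $x\in E_n$, put $V(x)=\sum_{m\ge0}T^m1_{E_{n+m}}(x)$. This is the expected number of visits from time $n$ onwards, given $X_n=x$. Let $F=\{x\in E:V(x)>(1+\varepsilon)\Lambda\}$. Taking $u_n=1_{F\cap E_n}$ in (17) gives
$$(1+\varepsilon)\pi(F)\le\pi(F)+\varepsilon^2\pi(E),$$
so $\pi(F)\le\varepsilon\pi(E)$.

Put $Z'=\sum_n1_{E_n\setminus F}(X_n)\le Z$. The Markov property at the first visit counted by $Z'$, together with (4), gives
$$(1-\varepsilon)\pi(E)\le\mathbb EZ'\le(1+\varepsilon)\Lambda\,\mathbb P(Z'>0)\le(1+\varepsilon)\Lambda\|f\|_1/\lambda .$$
Apply this with $f=R^0$ for the even steps and with $f=R^1$ for the odd steps. Since $\|R^1\|_1\le\|R^0\|_1$, we obtain $W\le2\Lambda(1+\varepsilon)/(1-\varepsilon)$, which proves (9).

The converse is Example 2 with $a=1-\rho$. □

## 5. THE GEOMETRIC BOUND WITH AN UNBOUNDED INITIAL ERROR

COROLLARY Assume (1) with $0<a_s<1$, and put $\rho=(1-a_s)^{1/s}$. For every initial density, every $m\ge0$ and every $0<\delta<1$, there is a set of $\pi$-measure at most $\delta$ outside which
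$$|R^n(y)|\le\frac W\delta\,(1-a_s)^{\lfloor m/s\rfloor}\,\|R^0\|_1\qquad\text{for all }n\ge m. \tag{18}$$
The supremum of $W$ over reversible chains satisfying (1) is
$$\Big(\frac1\varpi+o(1)\Big)\log\frac1{1-\rho}\qquad\text{as }\rho\to1 .$$

PROOF Apply (2) to the chain restarted at step $m$, and use $\|R^m\|_1\le(1-a_s)^{\lfloor m/s\rfloor}\|R^0\|_1$. This gives (18).

Under detailed balance, $\|P-\Pi\|_2^s=\|P^s-\Pi\|_2\le1-a_s$, so (9) applies. The chain in Example 2 with $a=1-\rho$ has $P^s=a_s\Pi+(1-a_s)U^s$. It therefore satisfies (1) and gives the lower bound. □

## 6. EXTREMAL AND SINGULAR EXAMPLES

EXAMPLE 1. Let $k$ attain the maximum in (6). Take $\Omega=\mathbb Z_{2k+2}$ with the uniform law, let $U$ be rotation by one step, and put $P=a\Pi+(1-a)U$. Choose $R^0=1_{\{0\}}-1_{\{k+1\}}$, so that $\|R^0\|_1=1/(k+1)$. Every state has $|R^n|=(1-a)^n$ for some $n\le k$. Letting $\lambda$ increase to $(1-a)^k$ in (2) gives $W\ge(k+1)(1-a)^k$.

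EXAMPLE 2. Let $m\ge0$ be an integer and $0<\delta<1$. For small $a$, we construct a finite reversible chain with $P(x,\cdot)\ge a\pi(\cdot)$ and a nonzero initial error such that
$$\sup_{n\ge m}|R^n(y)|\ge(1-o(1))\,\frac{\log(1/a)}{\varpi\delta}\,(1-a)^m\|R^0\|_1 \tag{19}$$
on a set of measure $(1-o(1))\delta$. The terms $o(1)$ tend to zero as $a\to0$, uniformly in $m$ and $\delta$. This proves the lower bound in Theorem 2. It also shows that, for $s=1$, the dependence on $a$, $m$ and $\delta$ in (18) is simultaneously sharp.

For $n\ge1$ and $j\in\mathbb Z$, put
$$q_n(j)=\frac1\varpi\int_0^\varpi e^{-n\theta}\cos(j\theta)\,d\theta=\frac{n\big(1-(-1)^je^{-n\varpi}\big)}{\varpi(n^2+j^2)} .$$
These numbers are positive and have Fourier series $e^{-n|\theta|}$. Thus $q_n$ is the $n$-step law of a symmetric random walk on $\mathbb Z$, a discrete Cauchy walk. For $j\ge1$ and $i\in\{0,1\}$,
$$q_{j+i}(j)=\frac1{2\varpi j}+O(j^{-2}). \tag{20}$$

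Put $N=\lfloor1/(a\log(1/a))\rfloor$ and $\gamma=(N+m)^{-2}$. Define a kernel $Q$ on the pairs $(x,l)$, with $x\in\mathbb Z_N$ and $0\le l<N+m$, as follows.

- With probability $\gamma/(1+\gamma)$, move up to $(x,l+1)$, or stay if $l$ is maximal.
- Otherwise, move down to $(x,l-1)$ if $l\ge1$. If $l=0$, move instead to $(x+\xi,0)$, where $\xi$ has law $q_1$.

This kernel satisfies detailed balance for the probability measure $\mu(x,l)\propto\gamma^l$. Moreover $(1-\gamma)/N\le\mu(x,0)\le1/N$.

Start from the uniform law on the states $(x,x+m)$, $0\le x<N$. Let $h_n$ be the density after $n$ steps, relative to $\mu$. With probability at least $e^{-1/N}$, the first alternative is never chosen during the first $N+m$ steps. On this event, a particle starting above $x$ reaches level zero at time $x+m$ and then follows the Cauchy walk. The point at which mass enters level zero thus moves with unit speed.

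For $1\le y<N$ and $i\in\{0,1\}$, sum over the starting positions $x=y-j$. Reduction modulo $N$ can only increase transition probabilities, so (20) gives
$$h_{m+y+i}(y,0)\ge e^{-1/N}\sum_{j=1}^yq_{j+i}(j)\ge\frac{\log y}{2\varpi}-C. \tag{21}$$
The states $(y,0)$ with $N/\log N\le y<N$ have $\mu$-measure $1-o(1)$. At each of them, the density is at least $(1-o(1))\log(1/a)/(2\varpi)$ at two consecutive times.

Add two coordinates. The first, $\omega\in\{0,1\}$, has the uniform law and flips at every step. The second, $\sigma\in\{-1,0,1\}$, has probabilities $\delta/2,\ 1-\delta,\ \delta/2$ and never changes. Let $U$ be the product of $Q$ with these two motions, and let $\pi$ be the product law. Then $P=a\Pi+(1-a)U$ is reversible and satisfies $P(x,\cdot)\ge a\pi(\cdot)$.

Take
$$R^0(z,\omega,\sigma)=2\eta\,\sigma\,1_{\{\omega=0\}}\,h_0(z),$$
with $\eta>0$ so small that $|R^0|\le1$. This function has mean zero, so it is an admissible initial error. Its $L^1$ norm is $\eta\delta$, and
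$$R^n(z,\omega,\sigma)=2\eta\,\sigma\,(1-a)^n\,1_{\{\omega\equiv n\ (\mathrm{mod}\ 2)\}}\,h_n(z).$$
For either value of $\omega$, one of the two times in (21) has the required parity. Since $(1-a)^N\to1$, the bound (19) follows at all the states just described that have $\sigma\ne0$.

EXAMPLE 3. On $\{0,1\}^{\mathbb N}$, let each step independently replace each coordinate by a fair bit with probability $1/2$. The chain is reversible for the fair product measure. Expansion in Walsh functions gives $\|P-\Pi\|_2=1/2$.

Under $P^s(x,\cdot)$, the limiting fraction of coordinates agreeing with $x$ is $\frac12+2^{-s-1}$, whereas under $\pi$ it is $\frac12$. Every transition law is therefore singular with respect to $\pi$, and (1) fails for every $s$. Initial densities that fix a large number of coordinates show in the same way that $P^n$ does not converge in the operator norm of $L^1$. Nevertheless, (8) gives $W\le2+\log3$, and by Theorem 1 the pointwise relative error vanishes almost everywhere for every initial density.
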